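# The Measurement Cost of Sparse Signal Recovery by Medians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $z\in\mathbb R^n$ have $s$ nonzero coordinates with magnitudes in $[1,\Delta]$, where $\Delta\le\sqrt s$. We determine how many Gaussian measurements are needed to find the support of $z$ if each coordinate is decided by one median of affine functions of the measurements. To decode all such signals, $O((s\Delta)^{4/3}\log n)$ measurements and polynomially many functions suffice. With $(s\Delta)^{4/3-\varepsilon}$ measurements and $n\ge s^{6/\varepsilon}$, the number of functions must be $\exp(s^{\Omega(1)})$. In particular, the threshold for binary signals is $s^{4/3}$. The lower bound extends to votes of decision trees and to networks with one hidden layer. For one fixed signal and negligible failure probability, the threshold is $s\Delta$.

## I. Introduction

A signal $z\in\mathbb R^n$ with $s$ nonzero coordinates can be recovered from $b=Az$ when $A$ is a Gaussian matrix with $m=O(s\log n)$ rows [2], [3]. One matrix serves all signals, but the known decoders either solve an optimization problem or iterate.

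Wong and Cheng [1] asked whether optimization and linear systems can be avoided. They split the rows into batches, correlate each batch with its measurements, and take a median in each coordinate. If the nonzero magnitudes lie in $[1,\Delta]$, this finds the support of a fixed signal from $O(s\Delta^2\log n)$ measurements with probability $1-O(1/n)$.

This paper studies the best possible method of that form. A *median decoder of size $N$*, for odd $N$, declares that $z_i>0$ exactly when
$$\operatorname{median}\{\langle w_{ir},b\rangle+c_{ir}: r\in[N]\}>0 .$$
The vectors $w_{ir}$ and offsets $c_{ir}$ may depend on $A$ in any way, and their magnitudes are unrestricted. Applying the decoder to $-b$ finds the negative coordinates. Once its threshold is fixed, the median test in [1] is such a decoder with $N=O(\log n)$.

### A. Our results

*All signals.* A median decoder of size $n^{O(1)}$ is correct on all signals when $m=\Omega((s\Delta)^{4/3}\log n)$ (Theorem 2). Our main result is that the exponent $4/3$ is optimal. If $m\le(s\Delta)^{4/3-\varepsilon}$ and $n\ge s^{6/\varepsilon}$, every correct decoder has size $\exp(s^{\Omega(1)})$ (Theorem 10 and Corollary 11). This holds without noise, and for $\Delta=1$ the hard signals are binary.

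For binary signals and $n=m^\beta$ with any fixed $\beta>1$, we obtain the exponent $4\beta/(3\beta+1)>1$. So medians cannot attain the compressed sensing bound $O(s\log n)$ in this regime either. We do not determine the exact exponent for fixed $\beta$.

*Other decoders.* The lower bound also holds for majority votes of decision trees whose nodes test halfspaces. It further gives an exponential separation between one and two hidden layers for decoding binary signals (Corollary 12).

*A fixed signal.* The factor $\Delta^2$ in [1] can be replaced by $\Delta$ (Theorem 3). The bound $s\Delta$ is optimal up to $s^{o(1)}$ among decoders of size $N\le\exp(s^{o(1)})$ that fail with probability $o(N^{-2})$ (Theorem 13). We prove no lower bound for constant failure probability.

The main proof builds two random signals, one with $z_1=0$ and one with $z_1=1$, in three layers. The first layer has about $\sqrt m$ ones and makes all low-degree moments of $Az$ agree. Its existence follows from a Markov-type inequality for averages over sparse binary vectors. The second layer has about $m^{3/4}$ ones when $\Delta=1$. It turns every low-frequency test into a low-degree polynomial of the first layer. The third layer removes the high frequencies.

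### B. Related works

The closest lower bound is due to Garg, Kleinberg, and Peng [4]. They show that one linear threshold per coordinate, which is the case $N=1$, needs about $s^2$ measurements for any matrix, even for binary signals. Bamberger, Heckel, and Krahmer [5] show that one hidden layer cannot recover sparse vectors at all scales simultaneously. That argument relies on scale invariance and does not apply to a finite signal set. Chen, Li, Tian, and Zhu [6] separate oblivious from adaptive variable selection under noise. In our setting the measurements determine $z$, and the obstacle is the form of the decoder.

For sparse matrices, CountSketch [7] decodes a fixed signal by medians with no dependence on $\Delta$. Our algorithms are short variants of iterative thresholding [8], and the sample splitting in Algorithm 2 follows Ndaoud and Tsybakov [9]. Depth separations for specially constructed functions appear in [10]–[12].

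Several tools are borrowed. The passage from halfspaces to majorities is the discriminator argument of [13]. Degree lower bounds from Markov's inequality are used in [14], and Sherstov [15] lifts degree bounds to majority circuits by a different construction. Lemma 8 is a net argument in the style of [16]. Hiding a shift by matching characteristic functions on an interval, as in Theorem 13, is an idea used by Cai and Jin [17].

### C. Notations

The matrix $A\in\mathbb R^{m\times n}$ has independent $\mathcal N(0,1/m)$ entries and columns $a_1,\dots,a_n$. We assume that $m\le n$ and $1\le\Delta\le\sqrt s$. Let $\mathcal Z$ be the set of vectors with at most $s$ nonzero coordinates, each of magnitude in $[1,\Delta]$.

The Euclidean norm is $\|\cdot\|$. For a random vector $Y$, let $\varphi_Y(w)=\mathrm E\,e^{\mathrm i\langle w,Y\rangle}$. The letters $C,C_0,C_1$ denote sufficiently large absolute constants. "With high probability" (w.h.p.) means with probability $1-o(1)$ over $A$ as $m\to\infty$.

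## II. Algorithms and Analysis

The proofs of all lemmas are in the appendix. Let $W=A^\top A-I$ and $\mu=C_0\sqrt{\log n/m}$. By the restricted isometry property [3, Ch. 9], the following holds with probability $1-O(1/n)$ for all $1\le t\le m/\log n$:
$$\text{every submatrix of $W$ with at most $t$ rows and $t$ columns has norm at most }\mu\sqrt t. \tag{1}$$

Lemma 1 converts our estimates into medians.

**Lemma 1.** *Let $f(b)$ be a sum of $n^{O(1)}$ products of at most two factors $\phi(\langle w,b\rangle)$, where $\|w\|$, $|\phi(0)|$, and the Lipschitz constant of $\phi$ are at most $n^{O(1)}$. On any ball about the origin of radius $n^{O(1)}$, some median of $n^{O(1)}$ affine functions is positive where $f\ge3/4$ and nonpositive where $f\le1/4$.*

Let $\chi(t)$ be $0$ for $|t|\le1/4$, be $1$ for $|t|\ge1/2$, and be linear in between.

**Algorithm 1: Recovery of All Signals**

1. $v\gets A^\top b$
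2. $\Lambda\gets\operatorname{diag}(\chi(v_1),\dots,\chi(v_n))$
3. $x\gets\Lambda v$ and $x'\gets\Lambda(v-Wx)$
4. **return** $\hat z=v-Wx'$

**Theorem 2.** *Let $m\ge C(s\Delta)^{4/3}\log n$. With probability $1-O(1/n)$, Algorithm 1 satisfies $\|\hat z-z\|_\infty\le1/4$ for all $z\in\mathcal Z$, and some median decoder of size $n^{O(1)}$ is correct on all of $\mathcal Z$.*

*Proof.* Assume (1). Let $\delta=\mu\sqrt{2s}$ and $R=\sqrt s\Delta\ge\|z\|$. Since $(s\Delta)^{4/3}\ge s\Delta^2$, we have $\delta\Delta\le1/8$.

Note that $v=z+Wz$. Fewer than $s$ coordinates of $Wz$ exceed $1/4$ in magnitude, as otherwise $\sqrt s/4\le\delta R$. So $z$ and $\Lambda$ are supported on a common set of at most $2s$ indices.

Let $y=(I-\Lambda)z$. If $y_l\ne0$, then $|z_l|\ge1$ and $|v_l|<1/2$, so $|z_l|\le2|(Wz)_l|$. The sum of $z_l^2$ over these indices is therefore at most $4\delta^2R^2$. Hence $\|y\|\le2\delta R$ and $\|y\|_1\le4\delta^2R^2$. Substitution gives
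$$z-x=y-\Lambda Wz,\qquad \hat z-z=Wy-W\Lambda W(z-x).$$
Thus $\|z-x\|\le3\delta R$, and
$$\|\hat z-z\|_\infty\le4\mu\delta^2R^2+3\delta^3R\le17\mu^3(s\Delta)^2\le1/4 .$$
Finally, Lemma 1 applies to
$$\hat z_i=v_i-\sum_lW_{il}\chi(v_l)v_l+\sum_{l,j}W_{il}W_{lj}\chi(v_l)\chi(v_j)v_j.\qquad\blacksquare$$

For a fixed signal, fresh rows allow a better correction step. Assume that $m$ is even. Let $(A',b')$ and $(A'',b'')$ be the two halves of $(\sqrt2A,\sqrt2b)$.

**Algorithm 2: Recovery of a Fixed Signal**

1. $\tau\gets C_0\Delta\sqrt{s\lambda/m}$ and $v\gets A'^\top b'$
2. $x_i\gets\operatorname{sign}(v_i)\max\{|v_i|-\tau,0\}$ for $i\in[n]$
3. **return** $\hat z=x+A''^\top(b''-A''x)$

**Theorem 3.** *Let $\lambda\ge\log n$ and $m\ge Cs\Delta\lambda$. There is a median decoder of size $n^{O(1)}$ that errs on each fixed $z\in\mathcal Z$ with probability at most $e^{-\lambda}$.*

*Proof.* For fixed $y$, Bernstein's inequality and a union bound give $\|(A'^\top A'-I)y\|_\infty\le C_0\sqrt{\lambda/m}\,\|y\|$, except with probability $e^{-\lambda}/3$.

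Taking $y=z$ shows that $x$ vanishes outside the support of $z$ and $\|x-z\|\le2\tau\sqrt s$. Since $x$ is independent of $A''$, the same bound with $y=z-x$ gives $\|\hat z-z\|_\infty\le2C_0^2s\Delta\lambda/m\le1/4$. All columns have norm at most $2$, except with probability $e^{-\lambda}/3$, and then Lemma 1 applies. ∎

## III. Lower Bounds

### A. Setup

Fix $\beta>1$ and $0<\varepsilon<(1-1/\beta)/4$. Implied constants may depend on both. Assume that $n\ge m^\beta$ and $\sqrt m\le s\le m$. Define
$$q=\lceil m^{\varepsilon/5}\rceil,\qquad M=2\lfloor m^\beta/6\rfloor,\qquad L=m^{1/(2\beta)},\qquad k=q^4L\sqrt m,$$
$$\kappa=\sqrt{C_1q/s},\qquad \rho=\kappa\sqrt m/\Delta,\qquad D=\lceil2(C_1+1)q\rceil .$$
Here $k$ is the order of the sparsity of the first layer, $D$ is the degree to which moments will agree, and $\rho$ separates low frequencies from high ones. These choices give $q^3m=o(M)$, $k\log m=o(m)$, and $q^2=o(s)$.

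Apart from $a_1$, take three disjoint blocks of columns $B_1,B_2,B_3$, with $M$, $4m$, and $M$ columns. All other coordinates of our signals are zero. Standard Gaussian estimates [3, Ch. 9] show that w.h.p. $a_1$ and these columns have norm at most $2$, and the $m$ singular values of $B_2$ lie in $[1/2,4]$. We assume this throughout.

Let $B_2^+$ be the pseudoinverse of $B_2$. For fixed $y\ne0$, rotation invariance makes the direction of $B_2^+y$ uniform in $\mathbb R^{4m}$. Therefore
$$\Pr\big[\|B_2^+y\|_\infty>(q/\sqrt m)\|B_2^+y\|\big]\le8me^{-2q^2}. \tag{2}$$

### B. All signals

Lemma 4 says that small weights on the columns of $B_1$ can produce any unit vector while barely affecting higher moments. For a symmetric $r$-linear form $S$, let $\|S\|$ be its maximum absolute value on $r$-tuples of unit vectors, and write $S(a)=S(a,\dots,a)$.

**Lemma 4.** *W.h.p., for every unit vector $y$ there is $u\in\mathbb R^M$ such that*

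*(i) $B_1u=y$ and $\|u\|_\infty\le2\sqrt m/M$;*

*(ii) $\big|\sum_ju_jS(a_j)\big|\le2^rL^{r-1}\|S\|\ln m$ for all $r\ge2$ and all symmetric $r$-linear forms $S$, where $a_j$ ranges over the columns of $B_1$.*

Let $p_1=k/M$ and $\Pi=[0,2p_1]^M$. For $\pi\in\Pi$ and a real polynomial $P$ on $\mathbb R^m$, let $\mathrm E_\pi P$ be the expectation of $P(B_1X)$, where the $X_j$ are independent Bernoulli($\pi_j$) variables. Define the seminorm
$$|P|_*=\max_{\pi\in\Pi}|\mathrm E_\pi P| .$$
Lemma 5 is the key step. It is proved by induction on the degree, using Lemma 4 and Markov's inequality for polynomials.

**Lemma 5.** *Let $\gamma=1/(qL)$. W.h.p., every polynomial $P$ of degree at most $D$ satisfies $|\partial_yP|_*\le\gamma\|y\|\,|P|_*$ for all $y\in\mathbb R^m$.*

So a shift by $a_1$ changes $P$ very little in this seminorm. Convex duality then gives the first layer.

**Lemma 6.** *W.h.p., there are random vectors $X_0,X_1\in\{0,1\}^M$ such that $Y_0=B_1X_0$ and $Y_1=a_1+B_1X_1$ have the same moments up to degree $D$. Their laws depend only on $a_1$ and $B_1$. Each $X_\theta$ has more than $4k$ ones with probability at most $e^{-2k/3}$.*

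The second layer cancels $Y_\theta$ in expectation. Let $p_2=s/(32m)$ and $u(y)=-B_2^+y/\Delta$. Call $y$ *flat* if $\|u(y)\|_\infty\le p_2/2$. If $Y_\theta$ is flat, draw $X'_\theta\in\{0,1\}^{4m}$ with independent coordinates of means $p_2+u_j(Y_\theta)$. Otherwise, set $X'_\theta=0$. Let $V_\theta=Y_\theta+\Delta B_2X'_\theta$.

**Lemma 7.** *Assume that $s\Delta\ge m^{3/4+1/(4\beta)+\varepsilon}$. W.h.p., $|\varphi_{V_0}(w)-\varphi_{V_1}(w)|\le4e^{-q}$ whenever $\|w\|\le\rho$.*

The third layer is $U=\Delta B_3X''$, where $X''$ has independent Bernoulli($s/(8M)$) coordinates and is independent of the other layers.

**Lemma 8.** *W.h.p., $|\varphi_U(w)|\le e^{-q}$ whenever $\rho\le\|w\|\le e^q$.*

Lemma 9 passes from characteristic functions to halfspaces, which may be open or closed.

**Lemma 9.** *Let $b_0,b_1$ be random vectors in $\mathbb R^m$ of norm at most $m^{O(1)}$. Suppose that $|\varphi_{b_0}(w)-\varphi_{b_1}(w)|=O(e^{-q})$ for $\|w\|\le\rho$, and that both functions are $O(e^{-q})$ for $\rho\le\|w\|\le e^q$. For large $m$, every intersection $\mathcal H$ of at most $\sqrt q$ halfspaces satisfies*
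$$|\Pr[b_0\in\mathcal H]-\Pr[b_1\in\mathcal H]|\le e^{-q/2}.$$

**Theorem 10.** *For all $\beta>1$ and $\varepsilon>0$, there is $c>0$ with the following property. Assume that $n\ge m^\beta$,*
$$m^{\frac12+\frac1{2\beta}+\varepsilon}\le s\le m,\qquad\text{and}\qquad s\Delta\ge m^{\frac34+\frac1{4\beta}+\varepsilon}.$$
*Then the following hold w.h.p.*

*(i) There are distributions $\nu_0,\nu_1$ on $\mathcal Z\cap\{0,1,\Delta\}^n$, with $z_1=\theta$ under $\nu_\theta$, such that every intersection $\mathcal H$ of at most $m^c$ halfspaces satisfies*
$$|\nu_0(Az\in\mathcal H)-\nu_1(Az\in\mathcal H)|\le\exp(-m^{2c}).$$

*(ii) No median decoder of size at most $\exp(m^c)$ is correct on all of $\mathcal Z\cap\{0,1,\Delta\}^n$. The same holds for majority votes of that many halfspace decision trees of depth at most $m^c$.*

*Proof.* Decrease $\varepsilon$ so that the setup applies, and let $c=\varepsilon/11$. Consider the signal with $z_1=\theta$ and with $X_\theta$, $\Delta X'_\theta$, and $\Delta X''$ on the three blocks. Its measurement vector is $V_\theta+U$, whose characteristic function is $\varphi_{V_\theta}\varphi_U$.

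By Lemma 6 and the Chernoff bound, the blocks have at most $4k$, $3s/8$, and $s/4$ nonzero coordinates, except with probability
$$e^{-2k/3}+e^{-s/16}+e^{-s/24}\le e^{-q}.$$
The lower bound on $s$ gives $k=o(s)$. So the signal lies in $\mathcal Z$ with probability at least $1-e^{-q}$. Let $\nu_\theta$ be its law conditioned on lying in $\mathcal Z$.

Conditioning changes the characteristic function by at most $2e^{-q}$, and it ensures that $\|Az\|\le2s\Delta$. Lemmas 7, 8, and 9 now give (i).

For (ii), let $f(b)$ count the votes for $z_1>0$ among $N$ trees of depth $t$. A median decoder is the case $t=1$. Each tree accepts a disjoint union of at most $2^t$ intersections of at most $t$ halfspaces. By (i),
$$\mathrm E_{\nu_1}f(Az)-\mathrm E_{\nu_0}f(Az)\le N2^t\exp(-m^{2c})<1 .$$
Since $f$ is integer-valued, a correct decoder would make the left side at least $1$. ∎

**Corollary 11.** *Fix $0<\varepsilon<1/3$. If $n\ge s^{6/\varepsilon}$ and $m\le(s\Delta)^{4/3-\varepsilon}$, then with probability $1-o(1)$ as $s\to\infty$, every median decoder that is correct on $\mathcal Z\cap\{0,1,\Delta\}^n$ has size $\exp(s^{\Omega(1)})$.*

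*Proof.* A decoder can ignore extra rows and absorb a rescaling of $A$. So we may take $m=\lfloor(s\Delta)^{4/3-\varepsilon}\rfloor$, which lies in $[s,s^2]$. Then $s\Delta\ge m^{3/4+\varepsilon/2}$ and $s\ge(s\Delta)^{2/3}\ge m^{1/2+\varepsilon/3}$. Apply Theorem 10 with $\beta=3/\varepsilon$ and with $\varepsilon/6$ in place of $\varepsilon$. ∎

**Corollary 12.** *Let $m=\lceil s^{6/5}\rceil$ and $n=m^4$. The following hold w.h.p.*

*(i) A ReLU network with two hidden layers of width $O(n)$ maps $Az$ to within $1/4$ of $z$ in every coordinate, for all $s$-sparse $z\in\{0,1\}^n$.*

*(ii) If $f(b)=c_0+\sum_rc_r\max\{0,\langle w_r,b\rangle+d_r\}$ satisfies $|f(Az)-z_1|\le1/4$ for all such $z$, then $\sum_r|c_r|\,\|w_r\|\ge\exp(m^{\Omega(1)})$.*

*Proof.* Consider (i). Let $x^{(0)}=0$ and $x^{(j+1)}=\chi(A^\top b-Wx^{(j)})$, applied coordinatewise. The argument of $\chi$ equals $z+W(z-x^{(j)})$.

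Let $t_0=s$, and let $t_{j+1}$ count the coordinates of $W(z-x^{(j)})$ that exceed $1/4$ in magnitude. Then $z-x^{(j)}$ has at most $t_j$ nonzero coordinates, each of magnitude at most $1$. If $1\le t_j\le s$, then (1) gives $\min\{t_j,t_{j+1}\}\le16\mu^2t_j^2<t_j$. So $t_{j+1}\le16\mu^2t_j^2$ for all $j$, and $t_3\le(16\mu^2)^7s^8<1$. Thus $A^\top b-Wx^{(2)}$ is the required output. It is computed by two hidden layers because $\chi$ is a combination of four ReLUs.

Consider (ii). Theorem 10 applies with $\beta=4$ and $\Delta=1$, since $13/16<5/6$. On the ball $\|b\|\le2s$, the $r$-th term of $f$ is a constant plus an integral of halfspace indicators of total weight at most $4s|c_r|\|w_r\|$. Therefore $1/2\le4s\exp(-m^{2c})\sum_r|c_r|\|w_r\|$. ∎

### C. A fixed signal

The distributions above depend on $A$. For a fixed signal, we need hard distributions that stay close to ones chosen before $A$.

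**Theorem 13.** *For every $\varepsilon>0$, there is $c>0$ such that the following holds for large $s$. Let $n\ge s^2$ and $s\le m\le s^{1-\varepsilon}\Delta$. For every measurable rule that assigns to $A$ a median decoder of size $N\le\exp(s^c)$, some fixed $z\in\mathcal Z$ is decoded incorrectly with probability at least $c/N^2$.*

*Proof.* We may assume that $\varepsilon<1/8$. Use the setup with $\beta=4/3$ and with $\varepsilon/2$ in place of $\varepsilon$. Since $m\le s^{3/2}$, we have $q^3=o(s^\varepsilon)$, and hence $q^3m/s=o(\Delta)$.

For $1\le|l|\le q$, let
$$d_l=\frac{(-1)^{l+1}(q!)^2}{l\,(q-l)!\,(q+l)!}.$$
These are the central difference weights. They satisfy $|d_l|\le1$ and $\sum_ld_lg(l)=g'(0)$ for all polynomials $g$ of degree at most $2q$. By Taylor's theorem, for real $|t|\le1/4$,
$$\Big|\sum_ld_l(e^{\mathrm ilt}-1)-\mathrm it\Big|\le2q\frac{(q/4)^{2q+1}}{(2q+1)!}\le2qe^{-2q}. \tag{3}$$

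Let $p=s/(64mq)$, $h=\sqrt{32q/p}$, and $u=-B_2^+a_1$. Then $\|u\|\le4$, and (2) gives $\|u\|_\infty\le4q/\sqrt m\le hp$ w.h.p. Set $z_1=\theta$, put $\Delta X''$ on block $B_3$, and put zeros on block $B_1$. On block $B_2$, set $z_j=h\sum_ll\,\xi_{jl}$, where the $\xi_{jl}$ are independent Poisson variables with means $p+\theta u_jd_l/h$.

Each sum $\sum_l\xi_{jl}$ is Poisson with mean $s/(32m)\le1/32$. Except with probability $e^{-q}$, all these sums are at most $q$, their total is at most $s/4$, and $X''$ has at most $s/4$ ones. Since $h\ge1$ and $hq^2=O(q^3\sqrt{m/s})\le\Delta$, the signal then lies in $\mathcal Z$. Let $\nu_\theta$ be its law conditioned on lying in $\mathcal Z$.

For $\|w\|\le\rho$, the numbers $t_j=h\langle w,a_j\rangle$ are at most $2h\rho=o(1)$ in magnitude. Before conditioning, the characteristic function of $Az$ for $\theta=1$ equals that for $\theta=0$ multiplied by
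$$\exp\Big(\mathrm i\langle w,a_1\rangle+\sum_j\frac{u_j}h\sum_ld_l(e^{\mathrm ilt_j}-1)\Big).$$
By (3) and $a_1+B_2u=0$, this factor is $1+O(e^{-q})$. So Lemmas 8 and 9 apply.

Let $F\subseteq\mathcal Z$ be the set of signals on which the decoder errs. Comparing the expected numbers of votes gives
$$1-N(\nu_0(F)+\nu_1(F))\le Ne^{-q/2}\le1/2.$$
So $\nu_\theta(F)\ge1/(4N)$ for some $\theta$.

Let $\omega_\theta$ be the law of the same signal when every Poisson mean is $p$. It does not depend on $A$. The likelihood ratio between the two Poisson arrays has second moment at most $\exp\big(\sum_{j,l}u_j^2d_l^2/(h^2p)\big)\le e$. By Cauchy–Schwarz, $\omega_0(F)+\omega_1(F)=\Omega(N^{-2})$ w.h.p. Averaging over $A$ and exchanging the two expectations gives the fixed signal. ∎

## Appendix

### A. Proof of Lemma 1

Each $\phi$ is evaluated on an interval of length $n^{O(1)}$. Extend it from there to a periodic Lipschitz function. By Jackson's theorem, it can be approximated to any inverse polynomial accuracy by a trigonometric polynomial whose degree and coefficients are $n^{O(1)}$.

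A product of two sinusoids of linear forms is a sum of two such sinusoids. Each sinusoid is a sum of two monotone Lipschitz functions. So $f$ is within $1/16$ of a sum of $n^{O(1)}$ terms $g(\langle w,b\rangle)$, where each $g$ is continuous, monotone, and bounded by $n^{O(1)}$ on the relevant range.

Replace every $g$ by $\eta\lceil g/\eta\rceil$, with a common $\eta=n^{-O(1)}$ small enough that the total added error is at most $1/16$. Each set $\{b:g(\langle w,b\rangle)>j\eta\}$ is the set where some affine function is positive. Hence $f$ is within $1/8$ of a constant plus $\eta$ times the number of positive functions in a list of $n^{O(1)}$ affine functions. Comparing this quantity with $1/2$ is a threshold test on that number. Adding constant functions to the list makes it a majority test. ∎

### B. Proof of Lemma 4

Symmetrization and contraction [18, Lemma 6.3 and Theorem 4.12] give the following. If $\zeta_1,\dots,\zeta_J$ are independent copies of a random vector $\zeta$ in a Euclidean space, then
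$$\mathrm E\sup_{\|x\|\le1}\Big|\frac1J\sum_j|\langle x,\zeta_j\rangle|-\mathrm E|\langle x,\zeta\rangle|\Big|\le4\sqrt{\mathrm E\|\zeta\|^2/J}. \tag{4}$$

Consider (i). Pair up the columns of $B_1$, and let $\zeta_1,\dots,\zeta_{M/2}$ be the differences within the pairs. For unit $x$, we have $\mathrm E|\langle x,\zeta\rangle|=2/\sqrt{\pi m}$. Since $m=o(M)$, (4) shows that w.h.p.
$$\frac2M\sum_j|\langle x,\zeta_j\rangle|\ge\frac{\|x\|}{\sqrt m}\quad\text{for all }x.$$
So the convex set $\{\sum_jt_j\zeta_j:|t_j|\le2\sqrt m/M\}$ has support function at least $\|x\|$, and it contains the unit ball. This gives (i), with the additional property that $\sum_ju_j=0$.

Consider (ii), and let $\|S\|\le1$. If $r\ge\beta+1$, then $|\sum_ju_jS(a_j)|\le2^{r+1}\sqrt m\le2^{r+1}L^{r-1}$, which suffices.

Suppose that $2\le r<\beta+1$. Let $a$ be an independent Gaussian column. Since $\sum_ju_j=0$,
$$\Big|\sum_ju_jS(a_j)\Big|\le2\sqrt m\,Z_r,\qquad\text{where } Z_r=\sup_{\|S\|\le1}\frac1M\sum_j|S(a_j)-\mathrm ES(a)| .$$
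The gradient of $S(a)$ has norm at most $r\|a\|^{r-1}$. So the Gaussian Poincaré inequality gives $\mathrm{Var}[S(a)]=O(1/m)$.

Fixing $r-1$ arguments of $S$ to be basis vectors leaves a linear form of norm at most $1$. So $S$ has Frobenius norm at most $m^{(r-1)/2}$. Applying (4) to $\zeta=a^{\otimes r}-\mathrm Ea^{\otimes r}$ gives
$$\sqrt m\,\mathrm EZ_r=O\big(1+m^{(r-\beta)/2}\big)=O(L^{r-1}).$$
The last step uses $r-\beta\le(r-1)/\beta$, which holds for $r\le\beta+1$. Only $O(1)$ values of $r$ are involved. So w.h.p. $2\sqrt m\,Z_r\le L^{r-1}\ln m$ for all of them. ∎

### C. Proof of Lemma 5

Assume the conclusion of Lemma 4. We use induction on the degree of $P$, and the claim is trivial for constants. Let $\Gamma=\max_{\|y\|=1}|\partial_yP|_*$. Choose a unit vector $y$ and $\pi\in\Pi$ with $|\mathrm E_\pi\partial_yP|=\Gamma$. Let $u$ be given by Lemma 4 for this $y$.

Define $S_r(y_1,\dots,y_r)=\mathrm E_\pi\partial_{y_1}\cdots\partial_{y_r}P$. The induction hypothesis applies to all derivatives of $P$, so $\|S_r\|\le\gamma^{r-1}\Gamma$.

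For a column $a_j$ of $B_1$, let
$$T_jP=P(\cdot+a_j)-P=\sum_{r\ge1}\partial_{a_j}^rP/r!.$$
The operators $T_j$ commute and lower the degree. Since $\|a_j\|\le2$ and $\gamma=o(1)$, the induction hypothesis also gives
$$|T_j^{\,t+1}P|_*\le3\Gamma(3\gamma)^t\quad\text{for }t\ge0. \tag{5}$$

Let $Q(\pi)=\mathrm E_\pi P$. By independence, $Q(\pi)=\big(\prod_j(1+\pi_jT_j)P\big)(0)$. So $Q$ is a polynomial of degree at most $D$, and
$$\frac{\partial Q}{\partial\pi_j}=\mathrm E_\pi\big[T_j(1+\pi_jT_j)^{-1}P\big]=\sum_{t\ge0}(-\pi_j)^t\,\mathrm E_\pi T_j^{\,t+1}P .$$
The sum is finite. By (5), its terms with $t\ge1$ add up to $O(p_1\gamma\Gamma)$. Multiply by $u_j$ and sum over $j$. Since $B_1u=y$ and $\|u\|_1\le2\sqrt m$,
$$\partial_uQ(\pi)=\mathrm E_\pi\partial_yP+\sum_{r\ge2}\frac1{r!}\sum_ju_jS_r(a_j)+O(\sqrt m\,p_1\gamma\Gamma).$$
By Lemma 4(ii), the middle term has magnitude at most $\Gamma\ln m\sum_{r\ge2}2^rq^{1-r}/r!=o(\Gamma)$. Also, $\sqrt m\,p_1\gamma=q^3m/M=o(1)$. These estimates are uniform in $P$. Therefore $|\partial_uQ(\pi)|\ge\Gamma/2$ for large $m$.

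It remains to bound $\partial_uQ(\pi)$ from above. Markov's inequality says that a univariate polynomial $g$ of degree at most $D$ satisfies $|g'(0)|\le2D^2\max_{[0,1]}|g|$. Apply it to $Q$ on the segments from $\pi$ to the two points $p_1(\mathbf 1\pm u/\|u\|_\infty)$ of $\Pi$, and subtract. This gives
$$|\partial_uQ(\pi)|\le\frac{2D^2\|u\|_\infty}{p_1}|P|_*\le\frac{4D^2\sqrt m}k|P|_*=\frac{4D^2}{q^3}\,\gamma|P|_* .$$
Since $D=O(q)$, we obtain $\Gamma\le\gamma|P|_*$ for large $m$. ∎

### D. Proof of Lemma 6

For $\theta\in\{0,1\}$, consider the linear functionals $P\mapsto\mathrm E_\pi P(\cdot+\theta a_1)$, for $\pi\in\Pi$, on polynomials of degree at most $D$. Let $K_\theta$ be their convex hull. It is a compact set in a finite-dimensional space.

Suppose that $K_0$ and $K_1$ are disjoint. By strict separation, after adding a constant, some $P$ satisfies
$$\mathrm E_\pi P>0>\mathrm E_\pi P(\cdot+a_1)\quad\text{for all }\pi\in\Pi.$$
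Evaluating at a maximizer of $\mathrm E_\pi P$ shows that $|P(\cdot+a_1)-P|_*>|P|_*$. However, Taylor's formula and Lemma 5 give
$$|P(\cdot+a_1)-P|_*\le(e^{2\gamma}-1)|P|_*\le|P|_*,$$
a contradiction.

So $K_0$ and $K_1$ share a point. Its two representations define $X_0$ and $X_1$ as finite mixtures of Bernoulli product laws. Each component has at most $2k$ ones in expectation, and the Chernoff bound gives the last claim. ∎

### E. Proof of Lemma 7

We first show that $Y_\theta$ is almost always flat. For a fixed binary $x$, we have $\|B_1x\|\le2\|x\|$, except with probability $e^{-m/2}$. Since $k\log M=o(m)$, w.h.p. this holds for all binary $x$ with at most $4k$ ones. Then $\|Y_\theta\|\le5\sqrt k$, except with probability $e^{-2k/3}\le e^{-q^2}$.

The law of $Y_\theta$ does not depend on $B_2$. Average (2) over this law and apply Markov's tail inequality. W.h.p. over $B_2$, the event in (2) has probability at most $e^{-q^2}$ when $y=Y_\theta$. Outside these two events,
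$$\|u(Y_\theta)\|_\infty\le\frac{10q\sqrt k}{\Delta\sqrt m}=\frac{10q^3m^{3/4+1/(4\beta)}}{\Delta m}\le\frac s{64m}=\frac{p_2}2 .$$
So $Y_\theta$ is flat with probability at least $1-2e^{-q^2}$.

Now fix $w$ with $\|w\|\le\rho$. Let $v=\Delta B_2^\top w$, so that $\|v\|\le4\kappa\sqrt m$. Define the entire function
$$G(u)=\prod_je^{-\mathrm iu_jv_j}\big(1+(p_2+u_j)(e^{\mathrm iv_j}-1)\big),\qquad u\in\mathbb C^{4m}.$$
We have $\langle w,y\rangle=-\langle v,u(y)\rangle$. Thus, for flat $y$, the conditional expectation of $e^{\mathrm i\langle w,V_\theta\rangle}$ given $Y_\theta=y$ equals $G(u(y))$.

Let $u$ be complex with $\|u\|_\infty\le p_2$. Since $\ln|1+x|\le\operatorname{Re}x+|x|^2/2$, the logarithm of the modulus of the $j$-th factor is at most
$$\operatorname{Re}\big[u_j(e^{\mathrm iv_j}-1-\mathrm iv_j)\big]-p_2(1-\cos v_j)+2p_2^2v_j^2\le p_2v_j^2 .$$
Hence $|G(u)|\le\exp(p_2\|v\|^2)\le e^{C_1q}$. By Cauchy's estimate, the homogeneous part $G_r$ of degree $r$ satisfies
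$$|G_r(u)|\le e^{C_1q}(\|u\|_\infty/p_2)^r\quad\text{for all }u.$$

Let $P(y)=\sum_{r\le D}G_r(u(y))$. This is a polynomial of degree at most $D$, and it does not depend on $\theta$. For flat $y$,
$$|G(u(y))-P(y)|\le e^{C_1q}2^{-D}\le e^{-q}.$$
Every possible value $y$ of $Y_\theta$ has $\|u(y)\|_\infty/p_2\le m^{O(1)}$, so $|P(y)|\le e^{O(q\log m)}$. Consequently,
$$|\varphi_{V_\theta}(w)-\mathrm EP(Y_\theta)|\le e^{-q}+2e^{-q^2}e^{O(q\log m)}\le2e^{-q}.$$
By Lemma 6, $\mathrm EP(Y_0)=\mathrm EP(Y_1)$, which completes the proof. ∎

### F. Proof of Lemma 8

Let $x=\Delta w$, so that $\kappa\sqrt m\le\|x\|\le\Delta e^q$. For fixed $x$, the variable $\langle x,a_j\rangle$ is Gaussian with standard deviation at least $\kappa$. Its density modulo $2\pi$ is at most $1/(\kappa\sqrt{2\pi})+1/(2\pi)\le0.56/\kappa$. So it lies within $\kappa/5$ of $2\pi\mathbb Z$ with probability less than $1/4$. By Hoeffding's inequality, except with probability $e^{-M/8}$, at least half of the columns of $B_3$ give a distance greater than $\kappa/5$.

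The range of $x$ has a $(\kappa/20)$-net of size at most $e^{2qm}$, and $qm=o(M)$. Since $\|a_j\|\le2$, w.h.p. every $x$ in the range has at least $M/2$ columns with distance greater than $\kappa/10$. With $p=s/(8M)$,
$$|\varphi_U(w)|^2=\prod_j\big(1-2p(1-p)(1-\cos\langle x,a_j\rangle)\big)\le\exp(-s\kappa^2/8000).$$
This is at most $e^{-2q}$ when $C_1\ge16000$. ∎

### G. Proof of Lemma 9

We use Selberg's polynomials [19, Ch. 1]. For every interval $J\subseteq\mathbb R/\mathbb Z$ and every integer $K\ge1$, there are trigonometric polynomials $S^\pm$ of degree at most $K$ with
$$S^-\le\mathbf 1_J\le S^+,\qquad\int S^\pm=|J|\pm\frac1{K+1}.$$
Take $K=\lfloor e^q\rfloor$. Each Fourier coefficient of $S^+$ is within $1/(K+1)$ of that of $\mathbf 1_J$. So the absolute values of these coefficients sum to at most $q$ for large $m$, and $0\le S^+\le q$. The polynomial $S^+-S^-$ is nonnegative, so each of its coefficients has modulus at most $2/(K+1)$.

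Choose $H=m^{O(1)}$ with $H\ge2q$ and $\|b_\theta\|\le H$. Let $\mathcal H$ be an intersection of $t\le\sqrt q$ halfspaces with unit normals $w_l$. The number $x_l=\langle w_l,b\rangle/(4H)$ lies in $[-1/4,1/4]$. So membership in the $l$-th halfspace is membership of $x_l$ in an interval of $\mathbb R/\mathbb Z$. Let $S_l^\pm$ be the polynomials for that interval, and let $\Psi(b)=\prod_lS_l^+(x_l)$.

The function $\Psi$ is a combination of characters $e^{\mathrm i\langle w,b\rangle}$ with $\|w\|\le2\pi Kt/(4H)\le e^q$. The absolute values of its coefficients sum to at most $q^t$. Hence
$$|\mathrm E\Psi(b_0)-\mathrm E\Psi(b_1)|=O(q^te^{-q}).$$

Replacing the factors of $\Psi$ one at a time gives
$$0\le\Psi-\mathbf 1_{\mathcal H}\le q^{t-1}\sum_l(S_l^+-S_l^-)(x_l).$$
In each term of the sum, $O(H\rho+1)=m^{O(1)}$ characters have frequency less than $\rho$. Every other character has expectation $O(e^{-q})$. So each term has expectation at most $m^{O(1)}e^{-q}$ under both $b_0$ and $b_1$.

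Altogether, the two probabilities differ by at most $q^tm^{O(1)}e^{-q}$. This is at most $e^{-q/2}$ for large $m$. ∎
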